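# The Price of a Pseudo Gradient Penalty: A Tight $\tau^{-3/4}$ Gradient Floor for Local SGD with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD methods such as EDiT suppress loss spikes by discarding or down-weighting workers whose updates have large norm. We determine what this costs when no worker is faulty. We consider smooth losses, bounded independent gradient noise, SGD as the inner and outer optimizer, and $\tau$ local steps per round. Suppose a worker's weight is nonincreasing in its own norm and the rollback probability stays bounded away from one. Then the long-run root-mean-square gradient norm is $O(\tau^{-3/4})$ in every dimension. Variance-based analyses give $O(\tau^{-1/2})$.

The exponent $3/4$ is optimal in the worst case over dimensions. For EDiT with its default anomaly test, we construct a convex problem with periodically varying noise on which, with probability $0.99$, the gradient norm stays at $c\tau^{-3/4}$ and the loss tends to infinity. This contradicts the convergence theorem stated for EDiT. A similar example with i.i.d. noise covers every nonuniform monotone rank-based rule with a fixed number of workers. The upper bound rests on a sharp, dimension-free inequality for sums of bounded independent vectors restricted to a ball, which needs no assumption on the covariance.

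## 1 Introduction

In Local SGD, each worker takes $\tau$ steps and then reports its displacement, called a pseudo gradient. EDiT (Cheng et al., 2024) protects the average of these reports with a *pseudo gradient penalty*. A moving-average z-test discards reports of unusually large norm, the remaining reports are weighted by their norms, and the result is clipped. Cheng et al. state that, with SGD as both optimizers, the smallest expected squared gradient norm over $T$ rounds is $O(\log T/\sqrt T)$.

However, the norm of a report can be correlated with its direction, so false alarms can bias the update. The z-test is scale invariant, and a decreasing learning rate does not remove this bias. The relevant question is therefore how quickly the resulting gradient floor decreases with $\tau$.

Two exponents suggest themselves. The noise in an average of $\tau$ gradients has size $\tau^{-1/2}$, which bounds the bias of any reweighting. On the other hand, a norm test is unbiased on centered symmetric noise, and a skewness correction to the central limit theorem suggests a bias of $\tau^{-1}$. We show that the worst-case answer is $\tau^{-3/4}$.

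Our contributions are the following.

- **A truncation inequality.** If $S$ is a sum of $\tau$ independent centered vectors of norm at most one, then $\|\mathbb E[S\mathbf 1\{\|S\|\le r\}]\|\le7\tau^{1/4}$ for every $r$. The exponent is sharp. We also prove a version with drift (Theorem 1).
- **An upper bound.** For smooth losses and bounded independent noise, every monotone penalty rule that does not roll back too often has squared gradient floor $O(\tau^{-3/2})$ (Theorem 2). The constant depends only on the noise level, the rollback frequency and the concentration of the weights.
- **Matching lower bounds.** In high dimension, EDiT's own test and every nonuniform monotone rank rule attain this floor (Theorem 3). For EDiT, the example uses time-varying noise and its constant is independent of the number of workers. For rank rules, the noise is i.i.d. and the constant depends on that number.

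## 2 Related Work

EDiT builds on the inner–outer scheme of DiLoCo (Douillard et al., 2023). Discarding the largest norms also appears in Byzantine-robust learning, as norm thresholding (Ghosh et al., 2021) and comparative gradient elimination (Gupta et al., 2021). These are the closest guarantees for such filters that we know. Their squared errors scale with the variance of one report, that is, as $\tau^{-1}$ for $\tau$ samples per report. They allow faulty workers, in which case this order is unavoidable (Yin et al., 2018). We study the fault-free cost of the filter and find a different exponent.

Koloskova et al. (2023) determine the bias of clipping under a variance bound, and Chen et al. (2020) relate clipping bias to asymmetry of the noise. Yin et al. (2018) use skewness to obtain a $\tau^{-1}$ bias term for the coordinate-wise median. These results do not give the dependence on $\tau$ for a Euclidean norm test.

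Gaussian approximation on balls is studied by Fang and Koike (2024) and Naumov et al. (2026). Their dimension-free bounds depend on the covariance spectrum, whereas ours must hold for every spectrum. Fang and Koike also show that summands of fluctuating length obstruct Gaussian approximation in high dimension. Our examples couple such length fluctuations to one coordinate.

Our proof uses exchangeable pairs (Stein, 1986). Handling a nonsmooth test function through a sign and exchangeability is an idea of Shao and Zhang (2019). Deriving shell bounds from a Stein identity follows the concentration inequality approach described by Chen et al. (2011).

## 3 Method

### 3.1 Overview

There are $N$ workers and a loss $\mathcal L:\mathbb R^n\to\mathbb R$. As in the convergence proof of Cheng et al., we treat the parameters as one module, omit the synchronous warmup, and use SGD for both optimizers. In round $t\ge0$, worker $i$ starts at $\theta^{(i)}_{t,0}=\theta_t$ and computes

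$$
\theta^{(i)}_{t,p+1}=\theta^{(i)}_{t,p}-\eta_{t,p}\,g^{(i)}_{t,p},\qquad \eta_{t,p}=\frac{\eta}{\sqrt{t\tau+p+1}},\qquad p=0,\dots,\tau-1 .
$$

Its pseudo gradient is $\Delta_t^{(i)}=\theta_t-\theta^{(i)}_{t,\tau}$, with norm $G_t^{(i)}$. A penalty rule selects weights $w_{t,i}\ge0$ with total $\bar w_t\le1$. The update is

$$
\bar\Delta_t=\sum_iw_{t,i}\Delta_t^{(i)},\qquad
\theta_{t+1}=\theta_t-\nu\min\Big\{\frac{\phi}{\|\bar\Delta_t\|+\epsilon},1\Big\}\bar\Delta_t ,
$$

where $\nu>0$ and $0<\epsilon<\phi$. Write $h_t=\sum_p\eta_{t,p}$, and let $\mathcal F_t$ be the history before round $t$. The *squared gradient floor* of a run is

$$
\mathcal E=\limsup_{T\to\infty}\frac{\sum_{t<T}h_t\|\nabla\mathcal L(\theta_t)\|^2}{\sum_{t<T}h_t}.
$$

### 3.2 Monotone Penalty Rules

A rule is **monotone** if

$$
\mathbb E[w_{t,i}\mid\mathcal F_t,\text{ worker } i\text{'s noise in round }t]=\psi_{t,i}(G_t^{(i)})
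$$

for a nonincreasing function $\psi_{t,i}\ge0$ determined by $\mathcal F_t$. Round $t$ is **$(q,K)$-regular** if

$$
\mathbb E[\bar w_t\mid\mathcal F_t]\ge2q\qquad\text{and}\qquad\psi_{t,i}\le K/N\ \text{ for all }i .
$$

The second condition always holds with $K=N$. Some version of the first is necessary, since a rule that always rolls back never moves. The following rules are monotone when the workers' noises are independent given $\mathcal F_t$.

**The EDiT rule.** Each worker keeps statistics $(\mu,\sigma)$ and is accepted if $G\le\mu+\delta\sigma$. During an initial test warmup, every report is accepted. Only accepted reports update the statistics:

$$
\mu'=(1-\alpha)\mu+\alpha G,\qquad
\sigma'^2=(1-\alpha)\sigma^2+\alpha(G-\mu')^2. \tag{1}
$$

The defaults are $\alpha=0.02$ and $\delta=3$. Accepted workers receive weights proportional to $e^{-G}$ that sum to one. If nobody is accepted, the round is rolled back and $\bar w_t=0$.

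Suppose all norms are at most one and each worker is accepted with conditional probability at least $\kappa$. Then

$$
\psi_{t,i}\le e\,\mathbb E\frac1{1+\mathrm{Bin}(N-1,\kappa)}\le \frac{e}{\kappa N}.
$$

Such a round is $(\kappa/2,e/\kappa)$-regular for every $N$.

**Rank rules.** Fix $\pi_1\ge\dots\ge\pi_N\ge0$ with sum one. The worker with the $j$th smallest norm receives weight $\pi_j$, with ties broken by an independent random order. Discarding the $k$ largest norms and averaging the rest is an example. Every round is $(1/2,N\pi_1)$-regular.

### 3.3 Hard Instances

Let $u_0,u_1,\dots$ be orthonormal, let $\xi_p,\xi_p'$ be independent uniform signs, and put $a=\tau^{-1/4}/8$. Our examples use two kinds of noise:

$$
\text{skewed: }\ X_p=a\xi_pu_0+\tfrac14(1+\xi_p)\xi'_pu_{p+1},\qquad
\text{flat: }\ X_p=\xi'_pu_{p+1}/\sqrt8. \tag{2}
$$

With $Z=\sum_p\xi_p$, skewed noise satisfies

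$$
\Big\|mu_0+\sum_pX_p\Big\|^2=R_m(Z)^2,\qquad R_m(z)^2:=(m+az)^2+\frac{\tau+z}8. \tag{3}
$$

Flat noise gives the constant norm $R_m(0)$.

The term $z/8$ reveals the sign of $Z$ to a norm test. It competes with the symmetric term $a^2z^2$. At $|z|\approx\sqrt\tau$, the two balance when $a\approx\tau^{-1/4}$. The test then biases the sum by about $a\sqrt\tau\approx\tau^{1/4}$, or $\tau^{-3/4}$ per step.

## 4 Theoretical Analysis

### 4.1 Truncation Inequality

**Theorem 1.** *Let $X_0,\dots,X_{\tau-1}$ be independent centered vectors in $\mathbb R^n$ with $\|X_p\|\le1$. Let $S=m+\sum_pX_p$ with $m\in\mathbb R^n$, and let $f:[0,\infty)\to[0,1]$ be nonincreasing.*

*(a) If $m=0$, then*

$$
\|\mathbb E[f(\|S\|)S]\|\le7(\mathbb E\|S\|^2)^{1/4}\le7\tau^{1/4}.
$$

*For every $\tau$ there is an example in dimension $\tau+1$ whose left side is at least $\tau^{1/4}/192$.*

*(b) For every $q\in(0,1]$ there are $c,C>0$, depending only on $q$, with the following property. For every $m$ and every random vector $\widetilde S$ with $\|\widetilde S-S\|\le\tau^{-1/2}$,*

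$$
\big\langle m,\mathbb E[f(\|\widetilde S\|)\widetilde S]\big\rangle
\ge c\big(\mathbb Ef(\|\widetilde S\|)-q\big)\|m\|^2-C\sqrt\tau. \tag{4}
$$

The proof is in Appendix A.1. In the centered case, directions of variance below $\ell$ contribute at most $\sqrt\ell$. Directions of variance above $\ell$ contribute $O(\sqrt{\tau/\ell})$, by a Stein identity. The choice $\ell\approx\sqrt\tau$ balances the two. In dimension one, the same proof bounds the left side of (a) by $10$, so the growth $\tau^{1/4}$ does not occur for scalar tests.

### 4.2 Upper Bound

**Theorem 2.** *Assume the following.*

1. *$\mathcal L$ is bounded below and has an $L$-Lipschitz gradient.*
2. *$g^{(i)}_{t,p}=\nabla\mathcal L(\theta^{(i)}_{t,p})+\zeta^{(i)}_{t,p}$, with $\|g^{(i)}_{t,p}\|\le\Gamma$ and $\|\zeta^{(i)}_{t,p}\|\le\varsigma$.*
3. *Given $\mathcal F_t$, the $N\tau$ noise vectors of round $t$ are independent and centered.*
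4. *The penalty rule is monotone.*

*Fix $q\in(0,1/2]$ and $K\ge1$. Choose $t_0\ge1$ with*

$$
\tau\eta_{t_0,0}\Gamma\le\min\{1,\ \phi-\epsilon,\ \varsigma/(L\tau^{3/2})\},
$$

*and put $D_0=\mathbb E\mathcal L(\theta_{t_0})-\inf\mathcal L$. There is a constant $C=C(q,K)$ such that:*

*(a) If all rounds $t\ge t_0$ are almost surely $(q,K)$-regular, then for $T\ge2t_0$,*

$$
\min_{t_0\le t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2
\le C\left(\frac{D_0/\nu+L\nu\Gamma^2\eta^2\tau(1+\ln T)}{\eta\sqrt{\tau T}}+\frac{\varsigma^2}{\tau^{3/2}}\right).
$$

*(b) Almost surely on the event that all but finitely many rounds are $(q,K)$-regular, $\mathcal E\le C\varsigma^2\tau^{-3/2}$.*

*(c) With $K=N$, the bound in (b) also holds almost surely on the event that, for some $B$, every sufficiently late block of $B$ consecutive rounds has $\sum\bar w_t\ge2qB$.*

The proof is in Appendix A.2. For EDiT, the condition in (c) concerns only the observed frequency of rollbacks.

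The theorem also covers stochastic gradients of $L$-smooth sample losses. In that case, define $\zeta^{(i)}_{t,p}$ as the sample's gradient error at $\theta_t$. In place of the equality in Assumption 2, the proof needs only

$$
\|g^{(i)}_{t,p}-\nabla\mathcal L(\theta_t)-\zeta^{(i)}_{t,p}\|\le L\|\theta^{(i)}_{t,p}-\theta_t\|.
$$

### 4.3 Lower Bound

**Theorem 3.** *Fix $\tau,N\ge1$, $\eta,\nu>0$ and $\phi>\epsilon>0$. Consider either of these rules.*

*(a) The EDiT rule with $\alpha\in(0,1)$ and $\delta(1-\alpha)>\sqrt\alpha$, fixed nonnegative initial statistics, and a test warmup of fixed positive length.*

*(b) A rank rule with $\pi_1>\pi_N$.*

*There are a dimension $n$, a convex loss, an initial point, and mutually independent noise vectors satisfying Assumptions 1–3 with $L=\Gamma=\varsigma=1$, such that with probability at least $0.99$,*

$$
\|\nabla\mathcal L(\theta^{(i)}_{t,p})\|=\gamma\ge c\tau^{-3/4}\quad\text{for all }t,p,i,
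\qquad \mathcal L(\theta_t)\to\infty .
$$

*In case (a), $n\le2(\tau+1)$ and $c$ depends only on $\alpha,\delta$. The noise law varies with time. On the event above, each worker is accepted with conditional probability at least $0.49$ in all late rounds. In case (b), the noise is i.i.d. and $c$ depends only on $N$ and $\pi$.*

The proof is in Appendix A.3. On these runs $\mathcal E=\gamma^2$, and all late rounds are regular. Theorems 2 and 3 therefore identify the worst-case squared floor as

$$
\Theta(\varsigma^2\tau^{-3/2}).
$$

This holds for every fixed nonuniform rank rule. It also holds, uniformly in $N$, for EDiT runs in which the acceptance probabilities are eventually at least $0.49$. In both settings, guaranteeing a long-run gradient norm of at most $\varepsilon\ll\varsigma$ takes $\Theta((\varsigma/\varepsilon)^{4/3})$ local steps per round. The variance bound asks for $(\varsigma/\varepsilon)^2$.

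The example in (a) satisfies the assumptions of Theorem 1 of Cheng et al. with $G_\infty=n^{-1/2}$. Yet every expected squared gradient norm is at least $0.99\gamma^2$, so that theorem fails when the anomaly test is included. Its proof takes the expectation of $\sum_iw_{t,i}g^{(i)}_{t,p}$ as if the weights were independent of the gradients.

The test alone is responsible for the floor. Without it, $|w_{t,i}-1/N|\le(e^{h_t\Gamma}-1)/N$, which contributes only an $O(h_t^2)$ error per round.

## 5 Conclusion

Under bounded independent noise, monotone norm penalties that keep making updates have a gradient floor of order at most $\tau^{-3/4}$. EDiT's test and nonuniform rank rules attain this order.

The results concern the exponent. Our constants are not numerically informative at $\tau=128$, and the analysis does not cover AdamW. Two questions remain open here: the sharp dependence on dimensions between $1$ and $\tau$, and how often the moving-average test rolls back under stationary noise.

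## A Appendix

### A.1 Proof of Theorem 1

Write

$$
\Sigma=\operatorname{Cov}S,\quad W=\|S\|^2,\quad V=\mathbb EW,\quad
F(r)=\mathbb P(W<r),\quad M(r)=\mathbb E[S\mathbf 1\{W<r\}].
$$

Then $\operatorname{tr}\Sigma\le\min\{\tau,V\}$. For $\ell>0$, let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\ell$. For every event $\mathcal A$, Cauchy–Schwarz in each direction gives

$$
\|(I-\Pi)\,\mathbb E[(S-m)\mathbf 1_{\mathcal A}]\|\le\sqrt\ell. \tag{5}
$$

Call $H:\mathbb R^n\to\mathbb R$ *admissible* if it is the maximum of finitely many functions whose gradients are $2$-Lipschitz and vanish at the origin. Let $\partial H(x)$ be the gradient of a piece attaining the maximum at $x$, with a fixed order for ties. Then

$$
\|\partial H(x)\|\le2\|x\|,\qquad H(x)-H(x-d)\le\langle\partial H(x),d\rangle+\|d\|^2. \tag{6}
$$

**Lemma 1 (Stein identity).** *For admissible $H$ and $v\in\mathbb R^n$,*

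$$
\big|\mathbb E[\langle v,S-m\rangle H(S)]-\mathbb E\langle\Sigma v,\partial H(S)\rangle\big|\le7\sqrt{V\,v^\top\Sigma v}.
$$

*Proof.* Take independent copies $X_p'$, and put $D_p=X_p-X_p'$ and $b_p=\langle v,D_p\rangle$. Swapping $X_p$ with $X_p'$ maps $(S,D_p)$ to $(S-D_p,-D_p)$ and preserves the law. Hence, by (6),

$$
\begin{aligned}
\mathbb E[\langle v,X_p\rangle H(S)]
&=\mathbb E[b_pH(S)]
=\mathbb E\big[b_p^+\big(H(S)-H(S-D_p)\big)\big]\\
&\le\mathbb E\langle\partial H(S),b_p^+D_p\rangle+\mathbb E[b_p^+\|D_p\|^2].
\end{aligned}
$$

Since $D_p$ is symmetric, $\sum_p\mathbb E[b_p^+D_p]=\Sigma v$ and $\sum_p\mathbb E(b_p^+)^2=v^\top\Sigma v$. Put $U=\sum_pb_p^+D_p-\Sigma v$. Independence and $\|D_p\|\le2$ give $\mathbb E\|U\|^2\le4v^\top\Sigma v$. Therefore

$$
\mathbb E\langle\partial H(S),U\rangle\le4\sqrt{V\,v^\top\Sigma v}.
$$

Also $\sum_p\mathbb E\|D_p\|^4\le8\operatorname{tr}\Sigma\le8V$, so

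$$
\sum_p\mathbb E[b_p^+\|D_p\|^2]\le\sqrt{8V\,v^\top\Sigma v}.
$$

As $4+\sqrt8<7$, summing over $p$ proves the upper bound. Replacing $v$ by $-v$ proves the lower bound. ∎

**Lemma 2 (balls).** *On the range of $\Pi$, define*

$$
\Lambda=(2\Sigma)^{-1},\qquad A(r)=\int_0^r\Lambda e^{-(r-s)\Lambda}F(s)\,ds\succeq0.
$$

*Then $\|\Pi M(r)-A(r)\Pi m\|\le10\sqrt{V/\ell}$ for all $r\ge0$.*

*Proof.* Apply Lemma 1 to $H(x)=\max\{0,r-\|x\|^2\}$, with $\partial H(x)=-2x\mathbf 1\{\|x\|^2<r\}$. Put

$$
Y(r)=\Pi\,\mathbb E[(S-m)(r-W)^+]=\int_0^r\Pi\big(M(s)-F(s)m\big)\,ds .
$$

Letting $v$ vary over the range of $\Pi$ yields

$$
Y(r)+2\Sigma\Pi M(r)=\Sigma^{1/2}z(r),\qquad\|z(r)\|\le7\sqrt V .
$$

Thus $\Pi M=\Lambda(\Sigma^{1/2}z-Y)$. The absolutely continuous function $Y$ therefore solves

$$
Y'=-\Lambda Y+\Lambda\Sigma^{1/2}z-F\,\Pi m,\qquad Y(0)=0.
$$

Solving this equation and substituting gives

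$$
\Pi M(r)-A(r)\Pi m
=\Lambda\Sigma^{1/2}z(r)-\int_0^r\Lambda^2e^{-s\Lambda}\Sigma^{1/2}z(r-s)\,ds .
$$

On the range of $\Pi$ we have $\|\Lambda\Sigma^{1/2}\|\le1/(2\sqrt\ell)$ and

$$
\|\Lambda^2e^{-s\Lambda}\Sigma^{1/2}\|
\le\tfrac14\sup_{\lambda\ge\ell}\lambda^{-3/2}e^{-s/(2\lambda)}
\le\tfrac14\min\{\ell^{-3/2},\,1.2\,s^{-3/2}\}.
$$

Splitting at $s=\ell$, the last expression has integral at most $0.85/\sqrt\ell$. The total is at most $7(0.5+0.85)\sqrt{V/\ell}$. ∎

**Proof of part (a).** Assume $V>0$ and take $\ell=10\sqrt V$. By (5) and Lemma 2,

$$
\|M(r)\|\le\sqrt\ell+10\sqrt{V/\ell}\le7V^{1/4}.
$$

Closed balls follow by taking limits. General $f$ follows from $f=\int_0^1\mathbf 1\{f>s\}\,ds$. In dimension one, take $\ell=V$ instead to obtain the bound $10$. Sharpness is proved after (13) below. ∎

Part (b) needs two more estimates.

**Lemma 3 (shells).** *Let $u$ be a unit vector in the range of $\Pi$. For $\omega>0$ and $J=\{r-\omega\le W<r\}$,*

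$$
\mathbb E[|\langle u,S\rangle|\mathbf 1_J]\le4\sqrt\omega+\frac{\omega+14\sqrt V}{\sqrt\ell}.
$$

*Proof.* Consider the admissible functions

$$
H_0(x)=\max\{\|x\|^2-r,\,0\},\qquad
H_1(x)=\max\{\|x\|^2-r,\,-\omega,\,-(\langle u,x\rangle^+)^2\},
$$

with ties resolved in favor of the first piece. They satisfy $0\le H_0-H_1\le\omega$.

Let $y=\langle u,S\rangle$. On $\{W\ge r\}$ the two gradients agree. On $\{W<r\}$ we have $\partial H_0(S)=0$, and there are three cases for $H_1$.

- If the first piece is selected, then $(y^+)^2\ge r-W>0$ and $\langle u,\partial H_1(S)\rangle=2y^+$. This happens throughout $J\cap\{y>\sqrt\omega\}$.
- If the second piece is selected, the gradient is zero.
- If the third piece is selected, then $y^+\le\sqrt\omega$ and $\langle u,\partial H_1(S)\rangle\ge-2\sqrt\omega$.

In all cases,

$$
\langle u,\partial H_1(S)-\partial H_0(S)\rangle\ge2y^+\mathbf 1_J-4\sqrt\omega .
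$$

Apply Lemma 1 to both functions with $v=\Sigma^{-1}u$, for which $v^\top\Sigma v\le1/\ell$. The expectation of the left side is then at most $(\omega+14\sqrt V)/\sqrt\ell$. Add the resulting bounds for $u$ and $-u$. ∎

**Lemma 4 (retained drift).** *For $q\in(0,1]$ there are $c\in(0,1/2]$ and $C_1$, depending only on $q$, such that $A(r)\succeq cI$ on the range of $\Pi$ whenever $\ell\ge C_1(1+\sqrt V)$ and $F(r)\ge q/2$.*

*Proof.* Let $u$ be a unit eigenvector with eigenvalue $\lambda\ge\ell$. We use the one-dimensional Berry–Esseen theorem (Shevtsova, 2010). It states that a standardized sum of independent centered variables is within Kolmogorov distance $\beta$ of the standard normal, where $\beta$ is the sum of the standardized absolute third moments. Here $\beta\le\lambda^{-1/2}$, so for $x>0$,

$$
\mathbb P(|\langle u,S\rangle|\le x\sqrt\lambda)\le x+2\lambda^{-1/2}.
$$

Use Lemma 3 with cutoff $\lambda$ and $\omega=c_1\lambda$, followed by Markov's inequality:

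$$
\mathbb P(r-c_1\lambda\le W<r)
\le x+\frac2{\sqrt\lambda}+\frac1x\Big(4\sqrt{c_1}+c_1+\frac{14\sqrt V}{\lambda}\Big).
$$

Choose $x=q/16$, then $c_1$ small, then $C_1$ large, so that the right side is at most $q/4$. It follows that $F(r-c_1\lambda)\ge q/4$. Restricting the integral defining $A(r)$ to $[r-c_1\lambda,r]$ shows that its eigenvalue on $u$ is at least $c:=(q/4)(1-e^{-c_1/2})$. ∎

**Proof of part (b).** Take $c$ and $C_1$ from Lemma 4. Inequality (4) is affine in $f$, so it suffices to treat the indicator of an initial interval of $[0,\infty)$. Let $\mathcal A=\{f(\|\widetilde S\|)=1\}$. We may assume that $\mathbb P(\mathcal A)>0$ and that the norm bounds hold at every sample point. We claim that

$$
\langle m,\mathbb E[S\mathbf 1_{\mathcal A}]\rangle
\ge c\big(\mathbb P(\mathcal A)-q/2\big)\|m\|^2-O_q(\tau^{1/4})\|m\|. \tag{7}
$$

*Case 1: $\|m\|^2\ge\tau/(cq)$.* The left side of (7) is at least

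$$
\mathbb P(\mathcal A)\|m\|^2-\|m\|\sqrt{\tau\,\mathbb P(\mathcal A)}
\ge\tfrac12\mathbb P(\mathcal A)\|m\|^2-\tfrac\tau2,
$$

which proves the claim.

*Case 2: $\|m\|^2<\tau/(cq)$.* Now $V\le\bar V:=\tau+\tau/(cq)$. Set $\ell=C_1(1+\sqrt{\bar V})$, which is of order $\sqrt\tau$. Define

$$
\rho=\sup_{\mathcal A}\|S\|\le\|m\|+\tau,\qquad
r=\rho^2+1,\qquad
\omega=1+4\rho\tau^{-1/2}=O_q(\sqrt\tau).
$$

Clearly $\mathcal A\subseteq\{W<r\}$. Conversely, at a sample point with $W<r-\omega$ we have $\|S\|<\rho-2\tau^{-1/2}$. Some point of $\mathcal A$ then has a larger value of $\|\widetilde S\|$, so the first point also belongs to $\mathcal A$. Thus

$$
\{W<r\}\setminus\mathcal A\subseteq\{r-\omega\le W<r\}.
$$

Lemmas 2 and 3, together with (5), now give

$$
\big\|\mathbb E[S\mathbf 1_{\mathcal A}]-A(r)\Pi m-\mathbb P(\mathcal A)(I-\Pi)m\big\|=O_q(\tau^{1/4}).
$$

Since $F(r)\ge\mathbb P(\mathcal A)$, Lemma 4 and $A(r)\succeq0$ imply $A(r)\succeq c(\mathbb P(\mathcal A)-q/2)I$. The same lower bound holds for the scalar $\mathbb P(\mathcal A)$. This proves (7).

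Replacing $S$ by $\widetilde S$ on the left of (7) costs at most $\|m\|$. Finally,

$$
O_q(\tau^{1/4})\|m\|\le\tfrac12cq\|m\|^2+O_q(\sqrt\tau),
$$

and (4) follows. ∎

### A.2 Proof of Theorem 2

Fix $t\ge t_0$ and condition on $\mathcal F_t$. Since $\|\bar\Delta_t\|\le h_t\Gamma\le\phi-\epsilon$, clipping is inactive. For worker $i$, put

$$
m=\frac{h_t\nabla\mathcal L(\theta_t)}{\eta_{t,0}\varsigma},\qquad
X_p=\frac{\eta_{t,p}\zeta^{(i)}_{t,p}}{\eta_{t,0}\varsigma},\qquad
\widetilde S=\frac{\Delta_t^{(i)}}{\eta_{t,0}\varsigma}.
$$

The local iterates remain within $\tau\eta_{t,0}\Gamma$ of $\theta_t$. By the choice of $t_0$,

$$
\Big\|\widetilde S-m-\sum_pX_p\Big\|\le\frac{L\tau^2\eta_{t,0}\Gamma}{\varsigma}\le\tau^{-1/2}.
$$

Suppose $\psi_{t,i}\le K/N$ for all $i$. Apply (4) to $f(x)=(N/K)\psi_{t,i}(\eta_{t,0}\varsigma x)$, with $q/K$ in place of $q$, and sum over workers:

$$
\langle\nabla\mathcal L(\theta_t),\mathbb E[\bar\Delta_t\mid\mathcal F_t]\rangle
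\ge ch_t\big(\mathbb E[\bar w_t\mid\mathcal F_t]-q\big)\|\nabla\mathcal L(\theta_t)\|^2
-KC\sqrt\tau\,\frac{\varsigma^2\eta_{t,0}^2}{h_t}.
$$

For $t\ge1$ we have $h_t\ge\tau\eta_{t,0}/\sqrt2$, and hence $\eta_{t,0}^2/h_t\le2h_t/\tau^2$. Smoothness gives

$$
\begin{aligned}
ch_t\big(\mathbb E[\bar w_t\mid\mathcal F_t]-q\big)\|\nabla\mathcal L(\theta_t)\|^2
\le{}&\frac{\mathcal L(\theta_t)-\mathbb E[\mathcal L(\theta_{t+1})\mid\mathcal F_t]}{\nu}\\
&+\frac{L\nu\Gamma^2h_t^2}2+\frac{2KC\varsigma^2h_t}{\tau^{3/2}} .
\end{aligned} \tag{8}
$$

**Part (a).** In a regular round, $\mathbb E[\bar w_t\mid\mathcal F_t]-q\ge q$. Take expectations in (8), sum over $t_0\le t<T$, and use

$$
\sum_{t=t_0}^{T-1}h_t\ge\tfrac12\eta\sqrt{\tau T},\qquad
\sum_{t=t_0}^{T-1}h_t^2\le\eta^2\tau(1+\ln T).
$$

**Part (b).** We use the following consequence of the martingale strong law:

$$
\text{a martingale with increments }O(t^{-1/2})\text{ is almost surely }o(\sqrt T)\text{ at time }T. \tag{9}
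$$

Assumptions 2 and 3 give $\|\nabla\mathcal L(\theta_t)\|\le\Gamma$, so $|\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)|=O(h_t)$. By (9), dropping the conditional expectation on the right of (8) changes its sum by $o(\sqrt T)$. The loss terms then telescope. Dividing by $\sum_{t<T}h_t\asymp\sqrt T$ proves (b).

**Part (c).** With $K=N$, inequality (8) holds in every round $t\ge t_0$. By (9), we may also replace $\mathbb E[\bar w_t\mid\mathcal F_t]$ by $\bar w_t$ in its sum. Within a block of fixed length $B$, the quantities $h_t\|\nabla\mathcal L(\theta_t)\|^2$ differ by $o(h_t)$. Each late block therefore satisfies

$$
\sum h_t(\bar w_t-q)\|\nabla\mathcal L(\theta_t)\|^2
\ge q\sum h_t\|\nabla\mathcal L(\theta_t)\|^2-o\Big(\sum h_t\Big).
$$

Summing over blocks proves (c). ∎

### A.3 Proof of Theorem 3

Throughout, $o(\cdot)$ refers to $t\to\infty$ with all other parameters fixed.

**Step 1: Reduction to a linear loss.** Let $n>\tau$ be a power of two, and let $u_0,\dots,u_{n-1}$ be a normalized Hadamard basis. For $\gamma\le\tau^{-3/4}/4$, set

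$$
\mathcal L(\theta)=\gamma\,\mathrm{Hub}(\langle u_0,\theta\rangle),\qquad
\mathrm{Hub}(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-1/2,&|x|>1.\end{cases}
$$

This loss is convex, nonnegative and $1$-smooth. Every noise vector below has a coefficient of size at most $1/8$ on $u_0$ and at most $1/2$ on one other basis vector. Thus $\|\zeta\|\le1$, $\|g\|\le1$ and $\|g\|_\infty\le n^{-1/2}$.

We first run the algorithm on the linear loss $\gamma\langle u_0,\theta\rangle$ and show that

$$
x_t:=\langle u_0,\theta_t\rangle\to+\infty\quad\text{almost surely}. \tag{10}
$$

This suffices. In the linear run the increments do not depend on $x_0$, and local iterates stay within a bounded distance of $\theta_t$. By (10), we can choose $x_0$ so large that, with probability at least $0.99$, all iterates have $u_0$-coordinate above one. On that event the linear run coincides with the run on $\mathcal L$.

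In all late rounds, clipping is inactive and all pseudo gradient norms are at most one.

**Step 2: The norm of a skewed round.** Let $0\le m\le\tau^{1/4}/2$ and $z=y\sqrt\tau$. By (3),

$$
R_m(z)^2-R_m(0)^2=\sqrt\tau\Big(\frac{y^2}{64}+by\Big),\qquad
b=2ma+\tfrac18\in[\tfrac18,\tfrac14].
$$

This difference is at least $-\sqrt\tau$. Also $\tau/8\le R_m(0)^2\le3\tau/8$. Put $\mathcal Z=[\sqrt\tau/2,\,8\sqrt\tau]$. For $|z|\le\tau$ we obtain

$$
\begin{aligned}
&R_m(z)>R_m(-z)&&\text{for }z>0,\\
&R_m(z)\ge R_m(0)-3&&\text{for all }z,\\
&R_m(-z)\le R_m(0)&&\text{for }0\le z\le8\sqrt\tau,\\
&R_m(z)>R_m(0)+1/25&&\text{for }z\in\mathcal Z.
\end{aligned} \tag{11}
$$

The last line uses $\sqrt\tau/16>2R_m(0)/25+1/625$.

Since $\mathbb EZ^4\le3\tau^2$, the Paley–Zygmund and Chebyshev inequalities give

$$
\mathbb P(Z\in\mathcal Z)\ge\tfrac12\Big(\tfrac3{16}-\tfrac1{64}\Big)\ge\tfrac1{12}. \tag{12}
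$$

For any nonincreasing $f$, symmetry of $Z$ gives

$$
\mathbb E[Zf(R_m(Z))]=-\mathbb E\big[Z^+\big(f(R_m(-Z))-f(R_m(Z))\big)\big], \tag{13}
$$

and the integrand on the right is nonnegative by (11).

In particular, take $m=0$ and $f(x)=\mathbf 1\{x\le R_0(0)\}$. Then (11)–(13) give $\mathbb E[aZf(R_0(Z))]\le-\tau^{1/4}/192$. This proves the sharpness claim in Theorem 1(a).

**Step 3: The schedule for EDiT.** Take $n\le2(\tau+1)$. Choose an integer $B\ge2$ so that $\chi=(1-\alpha)^{(B-1)/2}$ satisfies

$$
\frac{\chi^2}{1-\alpha}+\frac{\alpha}{\delta^2(1-\alpha)^2}\le1,\qquad
\chi(2+\delta)\le\frac1{200}. \tag{14}
$$

This is possible because $\delta(1-\alpha)>\sqrt\alpha$. For the default parameters, $B=700$ works. Set

$$
\gamma=\frac{\tau^{-3/4}}{2112B},\qquad
s_t=\eta_{t,\tau-1},\qquad
\zeta^{(i)}_{t,p}=\frac{s_t}{\eta_{t,p}}X^{(i)}_{t,p},
$$

where the $X^{(i)}_{t,p}$ are independent copies of the flat or skewed noise in (2). Then

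$$
\Delta_t^{(i)}=s_t\Big(m_tu_0+\sum_pX^{(i)}_{t,p}\Big),\qquad m_t=\gamma h_t/s_t .
$$

The sequence $m_t$ is nonincreasing, is at most $2\gamma\tau$, and converges to $\gamma\tau$. Hence the norm of a flat round, $\bar G_t=s_tR_{m_t}(0)$, decreases to zero and satisfies $\bar G_t-\bar G_{t+1}=o(s_t)$.

Begin with flat rounds only, so that the statistics are deterministic. After the test warmup, $\mu>0$. Rejections freeze the statistics while $\bar G_t\to0$, so a flat round is accepted at some deterministic time $t_1$ after the warmup. Starting at $t_1$, repeat a period of $B-1$ flat rounds followed by one skewed round.

**Step 4: Locating the threshold.** We show that each worker's threshold satisfies

$$
\bar G_t\le\mu_t+\delta\sigma_t<\bar G_t+s_t/25. \tag{15}
$$

The left inequality holds for all $t\ge t_1$. The right one holds in all late skewed rounds.

*Left inequality.* Put $d_t=(\bar G_t-\mu_t)^+$. We prove $d_t\le\delta\sigma_t$ by induction from $t_1$.

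Under the induction hypothesis a flat round is accepted, and it gives

$$
d_{t+1}\le(1-\alpha)d_t,\qquad\sigma_{t+1}\ge\sqrt{1-\alpha}\,\sigma_t .
$$

So the hypothesis is preserved, and $d_t\le\chi\delta\sigma_t$ at the start of each skewed round. If that round is rejected, then $d_{t+1}\le d_t$ and $\sigma_{t+1}=\sigma_t$. If it is accepted with norm $G$, then (1) gives

$$
\sigma_{t+1}^2=(1-\alpha)\sigma_t^2+\alpha(1-\alpha)^2(G-\mu_t)^2.
$$

By Cauchy–Schwarz and (14),

$$
d_{t+1}\le\chi\delta\sigma_t+\alpha|G-\mu_t|
\le\Big(\frac{\chi^2\delta^2}{1-\alpha}+\frac\alpha{(1-\alpha)^2}\Big)^{1/2}\sigma_{t+1}
\le\delta\sigma_{t+1}.
$$

*Right inequality.* Put $Q_t=(\sigma_t^2+(\mu_t-\bar G_t)^2)^{1/2}$. The threshold exceeds $\bar G_t$ by at most $(1+\delta)Q_t$. By (1), accepting a norm $G$ gives

$$
\sigma_{t+1}^2+(\mu_{t+1}-\bar G_t)^2\le(1-\alpha)Q_t^2+\alpha(G-\bar G_t)^2 .
$$

In a flat round, therefore, $Q_{t+1}\le\sqrt{1-\alpha}\,Q_t+o(s_t)$.

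In a skewed round, (11) shows that every accepted $G$ has $|G-\bar G_t|\le3s_t+(1+\delta)Q_t$. Whether or not the round is accepted,

$$
Q_{t+1}\le(2+\delta)Q_t+3s_t+o(s_t).
$$

Let $\rho_k$ be the value of $Q_t/s_t$ at the $k$th skewed round. Then

$$
\rho_{k+1}\le(1+o(1))\,\chi\big((2+\delta)\rho_k+3\big)+o(1),
$$

with deterministic error terms. By (14), eventually $\rho_k\le4\chi$, and $4\chi(1+\delta)\le1/50$. This proves (15).

By (11) and (15), a worker is accepted in a skewed round whenever $-8\sqrt\tau\le Z\le0$. This has probability at least $1/2-1/128>0.49$. Flat rounds after $t_1$ are always accepted.

**Step 5: The drift of EDiT.** In a late skewed round and for $z\in\mathcal Z$, a worker with $Z=z$ is rejected. A worker with $Z=-z$ is accepted and has weight at least $1/(eN)$. By (12) and (13),

$$
\sum_i\mathbb E[w_{t,i}Z_i\mid\mathcal F_t]\le-\frac{\sqrt\tau}{24e}\le-\frac{\sqrt\tau}{66}.
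$$

The update is

$$
x_{t+1}-x_t=-\nu s_t\sum_iw_{t,i}(m_t+aZ_i),
$$

with $Z_i=0$ in flat rounds. Over a late period starting at $t$, the conditional means of the increments sum to at least

$$
\nu s_t\Big(\frac{\tau^{1/4}}{528}-2B\gamma\tau-o(1)\Big)
=\nu s_t\Big(\frac{\tau^{1/4}}{1056}-o(1)\Big).
$$

These contributions accumulate to a positive multiple of $\sqrt T$. By (9), the martingale part is $o(\sqrt T)$. This proves (10), and hence part (a).

**Step 6: Rank rules.** Use the i.i.d. noise

$$
\zeta^{(i)}_{t,p}=a\xi u_0+\tfrac14(1+\xi)\xi'u_j,
$$

where $\xi,\xi'$ are uniform signs and $j$ is uniform on $\{1,\dots,n-1\}$, all drawn independently. Put $\kappa=(\pi_1-\pi_N)12^{-N}/2$. Choose

$$
\gamma\in\big[\kappa\tau^{-3/4}/64,\ \kappa\tau^{-3/4}/32\big]
$$

so that $R_{\gamma\tau}$ is injective on the possible values of $Z$. This excludes only finitely many $\gamma$.

Let $w_i^*$ be the weights obtained by ranking the numbers $R_{\gamma\tau}(Z_i)$. By (11), changing a positive $Z_i$ to $-Z_i$ cannot decrease $w_i^*$. If every $Z_j$ lies in $\mathcal Z$ and worker $i$ is ranked last, this change raises its weight from $\pi_N$ to $\pi_1$. Symmetrize as in (13) and sum over $i$. By (12),

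$$
\sum_i\mathbb E[w_i^*Z_i]\le-\frac{\sqrt\tau}2(\pi_1-\pi_N)12^{-N}=-\kappa\sqrt\tau .
$$

We now compare with the actual weights. Outside an event of probability at most $N\tau^2/(n-1)$, no worker draws the same index $j$ twice in a round. In that case $G_t^{(i)}/s_t=R_{\gamma\tau}(Z_i)+o(1)$ uniformly, because $\eta_{t,p}/s_t\to1$.

By injectivity, in late rounds workers with different $Z_i$ are ranked in the same order by both rules. Hence $\sum_iw_{t,i}Z_i=\sum_iw_i^*Z_i$ outside the exceptional event. On that event, the two sums differ by at most $2\tau\le\tau/a$.

In all cases, $\langle u_0,\Delta_t^{(i)}\rangle/s_t=\gamma\tau+aZ_i+o(1)$. Therefore

$$
\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]
\ge\nu s_t\Big(\frac{\kappa\tau^{1/4}}8-\gamma\tau-\frac{N\tau^3}{n-1}-o(1)\Big).
$$

For large enough $n$, the bracket is eventually bounded below by a positive constant. Applying (9) gives (10), which proves part (b). ∎
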